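# Graph Conditions for Link Preservation in Decentralized Rendezvous with Directed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity-controlled planar robots on a fixed directed graph are required to keep their parents, the robots they sense, within range while bounded inputs of unknown size act on the group. If any two parents of each robot are linked, then every barrier controller preserves every link, provided that the sensing radii differ by a fraction of at most $1/(100r^2)$. Here $r$ bounds the graph radius of the strongly connected components. If the graph condition fails, an arbitrarily small difference in radii can defeat every memoryless local controller. The order $r^{-2}$ is optimal for barrier controllers. For acyclic graphs with equal radii, links can be preserved if and only if any two or three parents of a robot are all equal or linked to one upstream robot. With linked parents, equal radii, and undisturbed followers, a discontinuous pursuit law preserves all links without exceeding the speed bound of the informed robot. Rendezvous follows on rooted graphs when the informed robot converges and the follower inputs vanish.

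## 1 Introduction

In a rendezvous task with limited sensing, each robot must keep its neighbors in range while the group moves. The usual design gives each robot a potential that rises as one of its links approaches the sensing radius. On undirected graphs with symmetric potentials, the sum of the potentials is a Lyapunov function. Link preservation is established in this way in [2], and bounded inputs are treated in [3].

Directed sensing is considered by Kan, Klotz, Pasiliao, Shea, and Dixon in [1]. Each follower there descends its own navigation function, and every edge is argued to survive whenever the graph has a spanning tree rooted at the informed robot. However, the parents of a robot move too, and they need not see the robot that follows them. Example 1 below shows that on a fixed graph an edge can be lost even while the informed robot stands still. This raises the question of which directed graphs allow each robot to look after its own links.

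The closest results are those of Restrepo, Loría, Sarras, and Marzat [4], [5], where barrier controllers are proven to preserve links under disturbances on directed trees and directed cycles, also for higher-order dynamics. A sufficient stability test in terms of incidence matrices is given in [6]. Linear circulant protocols without inputs are shown to preserve visibility in [7], and maintenance of strong connectivity is addressed in [8], [9]. For prescribed distances, graph conditions are studied under the names of persistence [10] and admissibility [11]. To our knowledge, no necessary and sufficient graph condition has been given for range constraints.

Two such conditions are obtained in this work, for memoryless controllers and bounded inputs of unknown size. Theorem 1 covers all connected directed graphs: links can be preserved for all nearly equal radii exactly when any two parents of a robot are linked. For first-order robots, this extends the trees and cycles of [4] to a class that includes all tournaments and all platoons and rings in which each robot senses its $k$ predecessors. Theorem 2 shows that the tolerance to unequal radii has the right order. Theorem 3 gives the exact condition for acyclic graphs with equal radii, which is strictly weaker. Theorems 4 and 5 treat equal speed limits and convergence.

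The main step is a maximum principle for the speeds of robots at the limit of their range (Lemma 2). The passage from that principle to invariance (Lemma 1) adapts the completely-$\mathcal S$ matrix condition for reflected processes [13].

## 2 Problem Formulation

Consider $N$ unicycles with headings $\theta_i$, linear velocities $v_i$, and angular velocities $\omega_i$. Unlike in [1], the position $p_i\in\mathbb R^2$ is taken at a distance $\ell>0$ ahead of the axle, as in [14]. Then
$$\dot p_i=v_i[\cos\theta_i,\ \sin\theta_i]^T+\ell\omega_i[-\sin\theta_i,\ \cos\theta_i]^T$$
can be assigned freely, and the model is
$$\dot p_i=f_i+\xi_i(t),\qquad i=1,\dots,N. \tag{1}$$
The feedback is $f_i$. The bounded measurable input $\xi_i$ represents navigation to a goal, a secondary task, or a disturbance.

Sensing is described by a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. An edge $(i,j)$ means that $i$ senses $j$, and $j$ is then a *parent* of $i$. The set of parents is $\mathcal N_i$. Two robots are *linked* if at least one senses the other. Robot $i$ has sensing radius $R_i$, and the *mismatch* is $\eta=\max_iR_i/\min_iR_i-1$. With $d_{ij}=\|p_j-p_i\|$, the admissible configurations form the set
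$$\mathcal D=\{p:\ d_{ij}<R_i\ \text{ for all }(i,j)\in\mathcal E\}.$$
For $d_{ij}>0$, let $u_{ij}=(p_j-p_i)/d_{ij}$.

**Definition 1.** A *local controller* consists of functions $f_i(t,p_i,(p_j)_{j\in\mathcal N_i})$, defined whenever the parents of $i$ are within its range, that are continuous and locally Lipschitz in the positions. It *preserves links* if, for every $p(0)\in\mathcal D$ and every bounded input, the solution of (1) exists in $\mathcal D$ for all $t\ge0$. It does so *with a margin* if, in addition, $\inf_t(R_i-d_{ij}(t))>0$ for every edge along each solution.

A local controller may be unbounded and may be designed with full knowledge of the graph and the radii. It is not given a bound on the inputs.

**Definition 2.** The graph has *linked parents* if any two distinct parents of any robot are linked.

Such graphs are called locally out-semicomplete in graph theory [12]. Let $r\le N$ be the least positive integer such that each strongly connected component lies within $r$ links of some robot, with directions ignored.

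**Assumption 1.** The graph is fixed, has no loops, and is connected when directions are ignored.

**Assumption 2.** The informed robot, robot 1, has no parents, and every other robot has a directed path to it.

Assumption 1 is in force throughout. Assumption 2 is used only where it is named.

## 3 Control Design

### 3.1 Barrier Controllers

A *barrier controller* is a local controller of the form
$$f_i=\sum_{j\in\mathcal N_i}m_{ij}(p_j-p_i),\qquad \underline m_{ij}(d_{ij})\le m_{ij}\le\overline m_{ij}(d_{ij}). \tag{2}$$
The two bounds are positive and continuous on $[0,R_i)$, and $\underline m_{ij}(d)\to\infty$ as $d\to R_i$. The weight $m_{ij}$ may depend on the relative positions of all parents of $i$. No relation between different weights is required.

This class contains a rescaled version of the follower law in [1]. That law descends $\varphi_i=\gamma_i/(\gamma_i^\alpha+\beta_i)^{1/\alpha}$, where $\gamma_i=\sum_jd_{ij}^2$ and $\beta_i=\prod_jb_{ij}B_{ij}$. If the sigmoid $b_{ij}$ is replaced by $1-d_{ij}^2/R_i^2$, which vanishes at the sensing radius, then $-\nabla_i\varphi_i$ is a positive multiple of
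$$\sum_{j\in\mathcal N_i}\Big(2\alpha+\frac{2\gamma_i}{R_i^2-d_{ij}^2}\Big)(p_j-p_i)+\gamma_i\sum_{j\in\mathcal N_i}\nabla_i\log B_{ij}.$$
The first sum has the form (2). The second, which comes from the collision sigmoids $B_{ij}$, is bounded and can be counted in $\xi_i$.

### 3.2 Pursuit Controller

When all robots have radius $R$ and a common speed limit $\nu$, each robot with parents may instead pursue its farthest parent. Let $\mathcal F_i$ be the set of parents that maximize $d_{ij}$. The law is
$$\dot p_i\in\frac{\nu}{R}\,\operatorname{co}\{p_j-p_i:\ j\in\mathcal F_i\}, \tag{3}$$
where the convex hull accounts for ties. The right side is upper semicontinuous, has compact convex values, and grows at most linearly, so solutions exist for all time [16]. A robot using (3) needs neither the identities of its parents nor the size of the group.

## 4 Connectivity and Convergence Analysis

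### 4.1 Connectivity Analysis for General Graphs

Configurations that differ by a translation are identified in Lemma 1 and its applications. The closure of $\mathcal D$ is then compact by Assumption 1.

At $\bar p\in\partial\mathcal D$, call an edge $(i,j)$ *taut* if $d_{ij}=R_i$, and let $\mathcal T$ be the set of taut edges. For $\sigma\in\mathbb R^{\mathcal T}$, define vectors $z_i$ and a matrix $M$ by
$$z_i=\sum_{j:(i,j)\in\mathcal T}\sigma_{ij}u_{ij},\qquad (M\sigma)_{ij}=\langle z_i-z_j,u_{ij}\rangle,\quad (i,j)\in\mathcal T. \tag{4}$$
Thus $M\sigma$ lists the rates at which the taut edges shorten when the robots move with velocities $z_i$. Vector inequalities are read entrywise.

**Lemma 1.** *Fix a barrier controller, a bounded input, and $\bar p\in\partial\mathcal D$.*

*(a) If no nonzero $\sigma\ge0$ satisfies $M\sigma\le0$, then $\bar p$ is not in the closure of any trajectory in $\mathcal D$.*

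*(b) If $y^TM<0$ for some $y\ge0$, then every trajectory that starts in $\mathcal D$ close enough to $\bar p$ reaches $\partial\mathcal D$ in finite time.*

**Proof.** Ville's theorem of the alternative states that the hypothesis of (a) is equivalent to the existence of $y\ge0$ with $y^TM>0$. In both cases, set
$$h(p)=\sum_{(i,j)\in\mathcal T}y_{ij}(R_i-d_{ij}).$$
Then $h>0$ on $\mathcal D$ and $h(\bar p)=0$.

Near $\bar p$, the inputs and the edges outside $\mathcal T$ contribute bounded velocities. Put $\sigma_{ij}=m_{ij}d_{ij}$ on $\mathcal T$, and let $M(p)$ be given by (4) with the current directions. Then
$$\dot h=y^TM(p)\sigma+O(1),\qquad \|\dot p\|=O(1+\|\sigma\|_1).$$
As $p\to\bar p$, one has $M(p)\to M$ and $\|\sigma\|_1\to\infty$. Hence there is $c>0$ such that, in every sufficiently small ball about $\bar p$,
$$\pm\dot h\ge c(1+\|\dot p\|), \tag{5}$$
with the upper sign in (a) and the lower sign in (b). Let $\rho$ be the radius of such a ball.

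For (a), choose $\rho$ so that $p(0)$ is outside the ball. If $\|p(t)-\bar p\|<\rho/2$, then integrating (5) from the last entry into the ball gives $h(p(t))\ge c\rho/2$. The trajectory therefore avoids a neighborhood of $\bar p$.

For (b), suppose that $\|p(0)-\bar p\|<\rho/2$ and $h(p(0))<c\rho/2$. Since $h$ is positive, (5) bounds the sum of the elapsed time and the path length by $\rho/2$. The trajectory cannot leave the ball, so it reaches $\partial\mathcal D$ in finite time. ∎

**Lemma 2.** *If $\mathcal G$ has linked parents and $\eta\le1/(100r^2)$, then the hypothesis of Lemma 1(a) holds at every point of $\partial\mathcal D$.*

**Proof.** Scale so that $1\le R_i\le1+\eta\le1.01$. Suppose that $\sigma\ge0$ is nonzero and $M\sigma\le0$ at a boundary configuration $p$.

*Step 1: a closed set of moving robots.* If $(i,j)$ and $(i,k)$ are taut, then $j$ and $k$ are equal or linked. Hence $\|u_{ij}-u_{ik}\|\le1.01$, and $\langle u_{ij},u_{ik}\rangle\ge c_0:=0.48$. With $S_i=\sum_j\sigma_{ij}$, it follows that $\|z_i\|^2\ge c_0S_i^2$ and
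$$\|z_i\|\le S_i\le1.5\|z_i\|,\qquad \langle z_i,u_{ij}\rangle\ge c_0\|z_i\|\quad\text{for }(i,j)\in\mathcal T. \tag{6}$$
If $\sigma_{ij}>0$, then $\langle z_j,u_{ij}\rangle\ge\langle z_i,u_{ij}\rangle>0$, so $S_j>0$.

Consider the graph on the robots with $S_i>0$ whose edges are those with $\sigma_{ij}>0$. Let $K$ be a strongly connected component of this graph with no outgoing edge. Since $K$ lies in a strongly connected component of $\mathcal G$, the origin can be chosen so that $\|p_i\|\le L:=1.01r$ on $K$. Write $e_i=z_i/\|z_i\|$ for $i\in K$.

*Step 2: turning costs speed.* It is claimed that every $i\in K$ has a parent $j\in K$ with $\sigma_{ij}>0$ and
$$\log\frac{\|z_j\|}{\|z_i\|}\ge\frac12\|e_j-e_i\|^2-5\eta. \tag{7}$$
The directions $u_{ij}$ with $\sigma_{ij}>0$ span an acute sector. Let $u_{ij}$ and $u_{ik}$ be its extreme directions, with $j=k$ if the sector is a ray. If $j\ne k$, these robots are linked, and they are named so that $j$ senses $k$. In either case, every parent $l$ of $j$ is equal or linked to $k$.

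Set $g=u_{ik}-u_{ij}$ and $\delta=\|g\|^2/2\le0.52$. For a taut edge $(j,l)$, the vector $p_l-p_k=R_ju_{jl}-R_ig$ has length at most $1+\eta$. Squaring gives
$$\langle u_{jl},g\rangle\ge\frac{R_i}{R_j}\delta-\frac{(1+\eta)^2-R_j^2}{2R_iR_j}\ge\delta-1.6\eta.$$
Summing with the weights $\sigma_{jl}$ and using (6) yields $\langle e_j,g\rangle\ge\delta-2.4\eta$.

Since the sector is acute, $e_i=\lambda u_{ij}+\mu u_{ik}$ with $\lambda,\mu\in[0,1]$. Therefore
$$e_i=(\lambda+\mu)u_{ij}+\mu g,\qquad \langle e_i,g\rangle=(\mu-\lambda)\delta\le\delta.$$
Let $\tau=\|z_i\|/\|z_j\|$. The inequality $(M\sigma)_{ij}\le0$ and the bounds above give
$$\langle e_j-\tau e_i,u_{ij}\rangle\ge0,\qquad \langle e_j-\tau e_i,g\rangle\ge(1-\tau)\delta-2.4\eta.$$
Multiply the first by $\lambda+\mu$ and the second by $\mu$, and add. Since $\langle e_j,e_i\rangle=1-\frac12\|e_j-e_i\|^2$, the result is
$$(1-\mu\delta)(1-\tau)\ge\tfrac12\|e_j-e_i\|^2-2.4\eta.$$
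Now (7) follows from $0.48\le1-\mu\delta\le1$ and $-\log\tau\ge1-\tau$.

*Step 3: a maximum principle.* On $K$, define
$$\Phi_i=\log\|z_i\|+\kappa\langle e_i,p_i\rangle,\qquad \kappa=c_0/L^2.$$
Let $i$ maximize $\Phi$, let $j$ satisfy (7), and put $x=\|e_j-e_i\|$. By (6),
$$\langle e_j,p_j\rangle-\langle e_i,p_i\rangle=\langle e_j-e_i,p_j\rangle+R_i\langle e_i,u_{ij}\rangle\ge c_0-Lx.$$
Consequently,
$$\Phi_j-\Phi_i\ge\frac{x^2}{2}-\kappa Lx+\kappa c_0-5\eta\ge\frac{c_0^2}{2L^2}-5\eta\ge\frac{0.11-0.05}{r^2}>0,$$
which contradicts the choice of $i$. ∎

**Theorem 1.** *(a) If $\mathcal G$ has linked parents and $\eta\le1/(100r^2)$, then every barrier controller preserves links with a margin.*

*(b) If $\mathcal G$ does not have linked parents, then for every $\eta>0$ there are radii with mismatch $\eta$ for which no local controller preserves links.*

**Proof.** (a) By Lemmas 1 and 2, the closure of each trajectory is a compact subset of $\mathcal D$. The velocities are therefore bounded, the solution exists for all time, and it has a margin.

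(b) Let $j,k\in\mathcal N_i$ be distinct and unlinked. Set $R_i=1$, and give every other robot the radius $1+\eta$. Prescribe
$$p_j(t)=-p_k(t)=[t,\ 0]^T,\qquad p_l(t)=0\quad\text{for }l\notin\{i,j,k\}.$$
Let robot $i$ start at the origin and follow its controller with $\xi_i=0$. Its parents stay in range on a maximal interval $[0,T)$, and $T\le1$ because $d_{jk}=2t$.

On this interval $\|p_i\|<1$, since the origin is the midpoint of $p_j$ and $p_k$. Thus every pair other than $\{j,k\}$ is at distance at most 1. For each $l\ne i$, the arguments of $f_l$ stay in a compact subset of its domain. The inputs $\xi_l=\dot p_l-f_l$, extended by zero after $T$, are therefore bounded. They produce the prescribed motion, and a link is lost at time $T$. ∎

**Remark 1.** Linked parents and Assumption 2 imply $r=1$, so a mismatch of one percent is then tolerated for every $N$. Indeed, a strongly connected component $C\ne\{1\}$ contains a robot $i$ with a parent $x\notin C$. Any parent $j\in C$ of $i$ is linked to $x$. The edge $(x,j)$ would put $x$ in $C$, so $j$ senses $x$. By strong connectivity, every robot in $C$ senses $x$.

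**Remark 2.** Suppose that the radii are equal and no link is two-way. Then $\mathcal G$ has linked parents if and only if links can be preserved in every subgroup of robots. Sufficiency follows by applying Theorem 1(a) to each connected piece of an induced subgraph. For necessity, keep only a robot and two unlinked parents, and drive the parents apart.

Without Assumption 2, the dependence on $r$ cannot be removed.

**Theorem 2.** *There is a constant $C$ with the following property. For all large $n$, some graph on $N=13n$ robots has linked parents and admits radii with $\eta\le C/N^2\le C/r^2$ for which every barrier controller loses a link. The loss occurs in finite time, with zero inputs, from a nonempty open set of initial configurations.*

**Proof.** A *segment* is a list of robots $o,a_1,b_1,\dots,a_6,b_6,o'$ in which each robot senses the next two, as far as the list extends. Join $n$ segments into a ring by identifying each $o'$ with the next $o$. Two parents of a robot are consecutive in a list, so the graph has linked parents.

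Let $\epsilon=20\pi/n$ and $(Y_1,\dots,Y_6)=(3,4,4,3,2,1)$. Place a segment at
$$o=(0,0),\qquad o'=(7,0),\qquad a_s=(s,\epsilon Y_s),$$
$$b_1=(1,-3\epsilon),\qquad b_s=(s+40\epsilon^2,-\epsilon Y_s)\quad(2\le s\le6).$$
Lay congruent copies along the sides of a regular $n$-gon with side 7, whose exterior angle is $\epsilon/10$.

Call the paths $o,a_1,\dots,a_6,o'$ and $o,b_1,\dots,b_6,o'$ the *lanes*. Let the radius of each robot be the length of its outgoing lane edge; the two such edges at $o$ have equal length. All radii are $1+O(\epsilon^2)$, so $\eta=O(N^{-2})$.

For small $\epsilon$, every edge outside the lanes is strictly within range:

- The edges $(a_s,b_s)$ have length $O(\epsilon)$.
- The edge $(b_1,a_2)$ has squared length $1+49\epsilon^2<(1+40\epsilon^2)^2\le R_{b_1}^2$.
- For $2\le s\le5$, the edge $(b_s,a_{s+1})$ has squared length at most $(1-40\epsilon^2)^2+64\epsilon^2<1\le R_{b_s}^2$.

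Hence the configuration is in $\partial\mathcal D$, and $\mathcal T$ consists of the lane edges.

Up to $O(\epsilon^3)$, the seven edges of a lane make the angles $\pm\epsilon(3,1,0,-1,-1,-1,-1)$ with their side of the polygon. Give the $s$-th edge of every lane the weight $y_s=1-\zeta_s\epsilon^2>0$, where
$$(\zeta_1,\dots,\zeta_7)=(0,\ 2.1,\ 2.7,\ 3.3,\ 3.4,\ 3.5,\ 3.6).$$
By (4),
$$(y^TM)_{ij}=\Big\langle u_{ij},\ \sum_{k:(i,k)\in\mathcal T}y_{ik}u_{ik}-\sum_{l:(l,i)\in\mathcal T}y_{li}u_{li}\Big\rangle.$$
At $a_s$ or $b_s$, the lane turns by $\psi_s\epsilon+O(\epsilon^3)$, where $(\psi_1,\dots,\psi_6)=(2,1,1,0,0,0)$. The entry for the outgoing edge is
$$y_{s+1}-y_s\cos(\psi_s\epsilon)+O(\epsilon^4)=-0.1\epsilon^2+O(\epsilon^4).$$
At $o$, the two entries are, up to $O(\epsilon^4)$,
$$1+\cos6\epsilon-y_7\big[\cos((2\pm0.1)\epsilon)+\cos((4\pm0.1)\epsilon)\big].$$
Each is at most $(-18+7.2+10.61)\epsilon^2+O(\epsilon^4)=-0.19\epsilon^2+O(\epsilon^4)$. Thus $y^TM<0$ for large $n$, and Lemma 1(b) applies. ∎

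**Remark 3.** Every robot in this ring has room to stay within range of its parents. The failure is dynamic. The robot at the rear of a segment must outrun the robot at its front, and this demand is amplified around the ring.

### 4.2 Connectivity Analysis for Acyclic Graphs

Let $\mathcal A_i$ be the set of robots *upstream* of $i$, that is, its parents, their parents, and so on. In an acyclic graph, $i\notin\mathcal A_i$, and the motion of $\mathcal A_i$ does not depend on any other robot. A placement of $\mathcal A_i$ is *admissible* if every robot in $\mathcal A_i$ has its parents strictly within range.

Two classical facts about the plane are used [15]. Helly's theorem states that finitely many convex sets have a common point if any three or fewer of them do. Jung's theorem states that a set of diameter $D$ lies in a closed disk of radius $D/\sqrt3$.

**Theorem 3.** *For an acyclic graph with arbitrary radii, the following are equivalent.*

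*(i) Some local controller preserves links.*

*(ii) Every barrier controller preserves links with a margin.*

*(iii) For every $i$ and every admissible placement of $\mathcal A_i$, the parents of $i$ lie in an open disk of radius $R_i$.*

*If the radii are equal, these are also equivalent to the following.*

*(iv) For every $i$ and every set $\mathcal S$ of two or three parents of $i$, some robot in $\mathcal A_i$ is equal or linked to each member of $\mathcal S$.*

**Proof.** Clearly (ii) implies (i).

Suppose that (iii) fails for robot $i$ and a placement $q$. Start all robots at the origin, and prescribe $p_l(t)=tq_l$ for $l\in\mathcal A_i$ and $0\le t\le1$. These placements form a compact admissible set, so the inputs $\xi_l=\dot p_l-f_l$ that produce them are bounded. No position of robot $i$ is admissible at $t=1$. Hence (i) implies (iii).

Assume (iii), and order the robots so that parents come first. By induction, suppose that the motion of $\mathcal A_i$ exists for all time with a margin. Consider the subsystem $\mathcal A_i\cup\{i\}$, and suppose that a boundary point $\bar p$ is in the closure of its trajectory. Every taut edge then starts at $i$, and $\bar p$ restricts to an admissible placement of $\mathcal A_i$.

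Let $x$ be the center of the disk in (iii). For each taut edge $(i,j)$,
$$\|\bar p_j-x\|<R_i=\|\bar p_j-\bar p_i\|,$$
so $\langle u_{ij},x-\bar p_i\rangle>0$. Every nonzero $\sigma\ge0$ therefore has $z_i\ne0$ and $\sigma^TM\sigma=\|z_i\|^2>0$. This rules out $M\sigma\le0$, and Lemma 1(a) gives a contradiction. Hence (iii) implies (ii).

Now let all radii equal 1. Under (iv), any two or three of the open unit disks centered at the parents of $i$ contain the position of a common upstream robot. Helly's theorem gives (iii).

Conversely, let $\mathcal S\subseteq\mathcal N_i$ violate (iv). If $|\mathcal S|=2$, its members are unlinked; place them at opposite unit vectors. If $|\mathcal S|=3$, at most one pair in $\mathcal S$ is linked. Place its members on the unit circle at the angles $20^\circ$, $-20^\circ$, and $180^\circ$, with the linked pair, if any, in the first two positions. Those two are at distance $2\sin20^\circ<1$. In both cases the origin is in the convex hull of these unit vectors, so no open unit disk contains them all.

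Every other robot $l\in\mathcal A_i$ is linked to at most $|\mathcal S|-1$ members of $\mathcal S$. Place it at
$$p_l=\frac15\sum_{s\in\mathcal S\text{ linked to }l}p_s.$$
Any two such robots are at distance at most $4/5$. If $l$ is linked to just one member $s$, then $d_{ls}=4/5$. If it is linked to two members $s$ and $s'$, which requires $|\mathcal S|=3$, then
$$d_{ls}^2=1-\tfrac{8}{25}\big(1+\langle p_s,p_{s'}\rangle\big)<1.$$
The placement is admissible, so (iii) fails. ∎

**Corollary 1.** *On an acyclic graph with linked parents, every barrier controller preserves links with a margin if $1+\eta\le\sqrt3$. The constant $\sqrt3$ cannot be increased.*

**Proof.** In an admissible placement, the parents of $i$ have diameter less than $\sqrt3R_i$, so Jung's theorem gives (iii). For sharpness, let each of four robots sense all earlier ones, with $R_4=1$ and the other radii greater than $\sqrt3$. Placing the first three on an equilateral triangle of side $\sqrt3$ violates (iii). ∎

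### 4.3 Connectivity Analysis under a Common Speed Limit

The robots in [1] have equal actuation capabilities, whereas a barrier controller may command large speeds. With linked parents, the followers need no speed advantage.

**Theorem 4.** *Suppose that $\mathcal G$ has linked parents and all radii equal $R$. Let the robots without parents move arbitrarily with speed at most $\nu$, and let the others obey (3). Then, along every solution with $p(0)\in\mathcal D$, the length $D(t)$ of the longest link satisfies*
$$D(t)\le R-\big(R-D(0)\big)e^{-\nu t/R}<R,$$
*and no robot exceeds the speed $\nu$.*

**Proof.** While $D\le R$, all speeds are at most $\nu$. It suffices to show that $\dot D\le\nu(1-D/R)$ almost everywhere during this time.

Take $t>0$ at which $D$ and all positions are differentiable. If $D=0$, then $\dot D=0$. Otherwise, every edge $(i,j)$ of length $D$ satisfies
$$\dot D=\langle\dot p_j-\dot p_i,u_{ij}\rangle,$$
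because $D-d_{ij}$ has a minimum at $t$.

Fix a robot $i$ with such an edge. Choose $j,k\in\mathcal F_i$, possibly equal, that minimize $c=\langle u_{ij},u_{ik}\rangle$. If $j\ne k$, name them so that $j$ senses $k$. By (3) and the minimality of $c$,
$$\langle\dot p_i,u_{ij}\rangle\ge\nu Dc/R.$$
If $c=1$, the claim follows from $\|\dot p_j\|\le\nu$. If $c<1$, then $j$ senses $k$, so $j$ obeys (3) and each parent $l$ of $j$ has $d_{lk}\le D$. Hence
$$\langle p_l-p_j,u_{ij}\rangle=\langle p_l-p_k,u_{ij}\rangle+D(c-1)\le Dc.$$
Thus $\langle\dot p_j,u_{ij}\rangle\le\nu Dc/R$, and $\dot D\le0$. ∎

### 4.4 Convergence Analysis

Once links are preserved, convergence follows from standard comparison arguments.

**Theorem 5.** *Let Assumption 2 hold, let $p(0)\in\mathcal D$, and let $p_1(t)\to p^*$. Then all robots converge to $p^*$ in each of the following cases.*

*(a) A barrier controller is used under the hypotheses of Theorem 1(a) or the equivalent conditions of Theorem 3, and $\xi_i(t)\to0$ for all $i\ne1$.*

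*(b) The law (3) is used under the hypotheses of Theorem 4.*

**Proof.** Take $p^*=0$.

(a) The margin gives constants with $0<a\le m_{ij}\le b$ along the solution. Let $n_i$ be the length of a shortest directed path from $i$ to 1, and set $\pi_i=1-\vartheta^{n_i}$ with $0<\vartheta<1$. If $\vartheta$ is small, there is $c>0$ such that, for all $i\ne1$,
$$\sum_{j\in\mathcal N_i}m_{ij}(\pi_j-\pi_i)\le-a\vartheta^{n_i-1}(1-\vartheta)+Nb\vartheta^{n_i}\le-c.$$
Let $W=\max_{i\ne1}\|p_i\|/\pi_i$. For almost every $t$ with $W>0$, a maximizing index satisfies
$$\pi_i\dot W\le\sum_{j\in\mathcal N_i}m_{ij}(\|p_j\|-\|p_i\|)+\|\xi_i\|\le-cW+b\|p_1\|+\|\xi_i\|.$$
Hence $W\to0$.

(b) Proceed by induction over the strongly connected components, starting from $\{1\}$. Let $C$ be a component whose outside parents all converge to 0, and let $W=\max_{i\in C}\|p_i\|$. Given $\varepsilon>0$, those parents are eventually within $\varepsilon$ of the origin. By Remark 1, one of them is sensed by all of $C$.

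From then on, whenever $W\ge2\varepsilon$, a maximizing $i$ and any $j\in\mathcal F_i$ satisfy $\|p_j\|\le W$ and $d_{ij}\ge W/2$. Therefore
$$2\langle p_j-p_i,p_i\rangle=\|p_j\|^2-\|p_i\|^2-d_{ij}^2\le-W^2/4,$$
and $\dot W\le-\nu W/(8R)$ at almost every such time. Thus $\limsup W\le2\varepsilon$ for every $\varepsilon>0$. ∎

## 5 Examples

All radii equal 1 in this section unless stated otherwise.

**Example 1 (loss of a link without inputs).** Consider six robots with the edges
$$(2,1),\ (3,2),\ (4,3),\ (5,4),\ (6,5),\ (6,1),$$
so that Assumption 2 holds. Robot 1 rests at the destination, which is the origin. Robots $2,\dots,6$ start on the $x$-axis at $0.9$, $1.8$, $2.7$, $2-2\varepsilon$, and $1-\varepsilon$. Let the followers use a barrier controller, or the gradient closed loop of [1] with collision avoidance off, as prescribed there near the destination.

Robots 1 to 5 do not depend on robot 6, and their initial placement is admissible even for $\varepsilon=0$. In that case robot 5 initially moves toward robot 4, so $\|p_5(t_0)\|>2$ for some small $t_0>0$. By continuous dependence, the same holds for small $\varepsilon>0$. Robot 6 cannot then be within range of both parents, whatever it does.

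**Example 2 (square lattice).** Index the robots by $(a,b)\in\{0,\dots,n\}^2$ with $n\ge1$, and let $(a,b)$ sense $(a-1,b)$ and $(a,b-1)$ when they exist. Two such parents are both linked to the upstream robot $(a-1,b-1)$. By Theorem 3, every barrier controller preserves links. The parents are not linked to each other, so by Theorem 1(b) an arbitrarily small mismatch can destroy this property.

**Example 3 (cube).** Index eight robots by binary words of length three, and let each sense the words obtained by changing one 1 to 0. Any two parents of $111$ have a common upstream neighbor, but the three together have none. By Theorem 3, no local controller preserves links. The triples in condition (iv) therefore cannot be omitted.

## 6 Conclusion

For memoryless controllers and bounded inputs of unknown size, linked parents are necessary and sufficient for link preservation under all small differences in sensing radii. The worst-case mismatch tolerated by barrier controllers has order $r^{-2}$ in general and equals $\sqrt3-1$ on acyclic graphs. For acyclic graphs with equal radii, the exact requirement is a condition on pairs and triples of parents. In both characterizations, a graph that admits any successful local controller also admits every barrier controller.

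Graphs that have directed cycles, unlinked parents, and exactly equal radii are not classified here. They include the noncomplete undirected graphs, where symmetric potentials are known to work [2], [3]. The impossibility results do not cover controllers that use memory or a known bound on the inputs. Collision avoidance and the final orientation considered in [1] are not addressed.
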